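\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\DSR}{\mathsf{DSR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CN}{\mathcal{CN}}

\title{An Information-Theoretic Scaling Law for Device-to-Device Caching with $h$ Delivery Rounds and No Transmitter Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density of successful receptions (DSR) measures how well a device-to-device (D2D) network turns cached content into served requests. It has been optimized for particular transmission strategies. We ask how large it can be under any strategy. We consider a Poisson network with path loss exponent $\alpha>2$ in which delivery takes $h$ rounds, so that a bit crosses at most $h$ hops. The fading is circularly symmetric, is redrawn in every round, and is revealed only when the round ends. For a signal-to-noise ratio $\rho\ge1$ between neighbors, we prove an upper bound on the DSR that holds for every request distribution and for all cache placements, channel codes, cooperative transmissions and relaying operations. For fast Rayleigh fading, fixed $h$, rates of at most one bit per channel use and a large enough network, flat caching with hierarchical cooperation meets the bound within a factor $O(\log^2(2+\rho))$. Under these conditions, with $M$ files, caches of $S$ files and Zipf requests of exponent below one, the throughput at a fixed outage probability is $(S/M)^{1/h}$ up to the same factor when $\rho\ge(M/S)^{\alpha/2-1}$. For fixed $\rho$ it is $\Theta((S/M)^{1/\eta})$, where $\eta=\sum_{j=1}^h(2/\alpha)^j$. In this model, the single-hop law $S/M$ is therefore a Shannon limit up to logarithms, and no scheme with a bounded number of rounds and polynomial power approaches linear capacity scaling.
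\end{abstract}

\section{Introduction}

A device that stores popular files can pass them to its neighbors over device-to-device (D2D) links and so relieve the cellular network. When the catalog is much larger than a cache, however, the nearest copy of a requested file is usually many devices away. Such long links are weak and interfere with each other. Malak, Al-Shalash and Andrews \cite{MAA} quantified this tension through the density of successful receptions (DSR), the mean number of requests served per unit area in a Poisson network with path loss, fading and noise. They optimized the caching distribution for given transmission strategies. They left open what transmit diversity, full synchronization and better scheduling would add.

Behind this lies a more basic question. What is the largest DSR that any caching and coding strategy can reach when files must arrive directly or over a few hops? Cut-set bounds do not answer it, because they let receivers pool their observations for free and so do not see the number of hops. This paper gives a converse that does see it, for transmitters that do not know the current fading.

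\subsection{Related Work}

Content placement in Poisson networks is studied for independent caches in \cite{MAA,BG} and for spatially correlated caches in \cite{MAA2}. In these works a request succeeds when a distance or a signal-to-interference-plus-noise ratio (SINR) passes a threshold. Their optimality statements hold within that rule.

Scaling laws are known under similar rules. Consider $M$ files, caches of $S$ files, and Zipf requests with exponent $\gamma_r<1$. In the protocol model, the fraction of users that can be served at once over one hop decays in $M$ with exponent $(1-\gamma_r)/(2-\gamma_r)$ \cite{GDM}. The single-hop throughput at small outage is $\Theta(S/M)$ \cite{JCM1}, and coded multicasting gives the same order \cite{JCM2}. The law $S/M$ persists under power control when interference is treated as noise and users receive equal throughput \cite{LMJ}. Multihop routing gives $\sqrt{S/M}$ \cite{Jeon}. These converses do not cover joint decoding, cooperative transmission or the forwarding of undecoded signals.

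With unrestricted relaying, hierarchical cooperation gives nearly linear capacity scaling in dense ad hoc networks as its depth grows \cite{OLT}. \"Ozg\"ur and L\'ev\^eque \cite{OL} solve an all-to-all exchange among $N$ nodes in time $O(N^{1+1/h})$ by a recursive scheme. Hierarchical cooperation is combined with caching in \cite{GYZ,LLC}. Liu, Lau and Caire \cite{LLC} prove that the throughput exponent of an extended caching network is $\min\{3,\alpha\}/2-1$ for $\gamma_r<1$, with no limit on the number of hops. Our achievability result adapts the scheme of \cite{OL} and the split placement of \cite{LLC}. The main new contribution is the converse. We know of no earlier information-theoretic bound for these networks whose exponent depends on the number of rounds.

The converse draws on several older ideas. Only the marginal channels of non-cooperating receivers matter \cite{Cover}, and Sato \cite{Sato} chooses their joint law to tighten a cooperative bound. Receivers with isotropic fading obey a scalar bound \cite{JG}, but receivers at different locations have different path loss profiles. Such differences are handled in \cite{DJ} for a fixed number of users at high signal-to-noise ratio (SNR), whereas we need a bound that is uniform in the number of users. We obtain it from a far-field expansion like those of the fast multipole method \cite{GR} and of physical degrees-of-freedom bounds \cite{FMM}. Here the low-dimensional structure is created by a coupling and is not present in the actual channel. The term \emph{round elimination} is borrowed from communication complexity \cite{MNSW}.

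\subsection{Contributions}

Throughout, $\alpha>2$, the SNR $\rho$ between neighbors is at least $1$, and the network is large enough to store the catalog. The fading is circularly symmetric, independent across rounds, and unknown until its round ends.

{\bf One virtual receiver for a whole disc.} In Sect.~\ref{single} we show that whatever any device in a disc hears from distant transmitters can be simulated from one virtual receiver. Its capacity does not depend on the number of devices in the disc.

{\bf A converse for every number of rounds.} In Sect.~\ref{multi} we remove the rounds one at a time, starting with the last, and bound the DSR of every scheme. For uniform requests and rates $R\le1$, serving half of the devices requires $R=O\big(h(S/M)^{1/h}\log^2(2+\rho)\big)$, uniformly in $h$.

{\bf The maximum DSR for every request distribution.} Sects.~\ref{lower} and \ref{main} treat fast Rayleigh fading, fixed $h$ and $R\le1$. A scalar fixed-point equation then determines the maximum DSR within a factor $O(\log^2(2+\rho))$. This factor is a constant at fixed SNR. We do not remove it when the SNR grows.

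{\bf Insights.} Under the same conditions, and up to the same factor, it is optimal to store the most popular files in equal amounts and to ignore the rest. With one round, synchronization and transmit diversity gain no more than this factor over point-to-point links. In contrast, for Zipf requests with $\gamma_r<1$, each additional round gains a power of $M/S$.

\section{System Model}
\label{model}

The devices form a homogeneous Poisson point process (PPP) $\Phi$ of density $\lambda$ in a square of area $N/\lambda$. The path loss exponent is $\alpha>2$, the average transmit power is at most $1/\mu$, and the noise variance is $\sigma^2$. We assume that
\[
\rho=\lambda^{\alpha/2}/(\mu\sigma^2)\ge1 .
\]
From now on we choose units in which the density and the noise variance equal $1$. The square then has area $N$ and the power limit is $\rho$. We identify the plane with $\mathbb C$, and $\log$ has base $2$.

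The files $W_1,\dots,W_M$ are independent uniform strings of $F=\lceil nR\rceil$ bits, to be delivered in $n$ channel uses. Each device can store $SF$ bits, where $S\in\{1,\dots,M\}$. Device $u$ requests file $d_u$. The requests $d=(d_u)$ are independent, with distribution $p_r(1)\ge\dots\ge p_r(M)$. The cumulative popularity is
\begin{equation}\label{Pr}
P_r(y)=\max\Big\{\sum\nolimits_i p_r(i)w_i:\ 0\le w_i\le1,\ \sum\nolimits_i w_i\le y\Big\}.
\end{equation}
It equals $p_r(1)+\dots+p_r(y)$ at integers $y\le M$. It is concave and nondecreasing, so $P_r(ay)\le aP_r(y)$ for $a\ge1$.

The $n$ channel uses are divided into $h$ consecutive rounds of fixed lengths $n_1,\dots,n_h$. In round $l$, device $v$ sends $X_v^{(l)}\in\mathbb C^{n_l}$ and device $u$ receives
\[
Y_u^{(l)}=\sum\nolimits_{v\ne u}|u-v|^{-\alpha/2}\,g_{uv}^{(l)}\odot X_v^{(l)}+\xi_u^{(l)} .
\]
Here $\odot$ is the entrywise product, and all noise samples are independent $\CN(0,1)$ variables.

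\begin{assu}\label{fading}
{\bf Fading.} The vectors $g^{(l)}_{uv}$ are independent over $l$, $u$ and $v$. Within a round they have a common law, which is invariant under multiplication by complex numbers of modulus one and gives each entry unit second moment.
\end{assu}

This covers Rayleigh, Nakagami and Ricean amplitudes with a uniform phase, with any time variation inside a round. By \emph{fast Rayleigh fading} we mean that all entries are independent $\CN(0,1)$ variables.

\begin{defi}
{\bf Scheme with $h$ rounds.} All maps below may depend on $\Phi$ and on common randomness $\Omega$. Given $\Phi$, the files, requests, fading, noise and $\Omega$ are independent.
\begin{enumerate}
\item The cache $Z_u\in\{0,1\}^{SF}$ is any function of the files.
\item The signal $X_u^{(l)}$ is any function of $Z_u$, all requests, the outputs of $u$ in rounds before $l$, and all fading coefficients of those rounds. It satisfies $\sum_l\E[\|X_u^{(l)}\|^2\mid\Phi]\le n\rho$.
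\item The estimate $\hat W_u$ is any function of $Z_u$, all requests, all outputs of $u$, and all fading coefficients.
\end{enumerate}
Device $u$ is served if $\hat W_u=W_{d_u}$.
\end{defi}

\begin{defi}
{\bf Maximum DSR.} The maximum DSR with $h$ rounds at rate $R$ is given by
\[
\frac{\DSR_h^*}{\lambda}=\limsup_{n\to\infty}\ \sup_{\text{schemes}}\ \frac{\E[\text{number of served devices}]}{N}.
\]
For an outage level $\epsilon\in(0,1)$, the throughput is $R_h^*=\sup\{R\le1:\DSR^*_h\ge(1-\epsilon)\lambda\}$.
\end{defi}

The definition allows coded and spatially correlated placement, multicast, perfect synchronization, power control, full duplex and any relaying operation. A device may also be served by its own cache. The simultaneous transmission strategy of \cite{MAA} corresponds to $h=S=1$, fading that is constant over the round, and $R=\log(1+T)$ for the SINR threshold $T$.

Our bounds are expressed through the following quantity. Informally, it is the number of caches that a device can draw on in $j$ rounds when the network delivers $\theta$ bits per device per channel use.

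\begin{defi}
{\bf Reach.} For $\theta\in(0,1]$, let $x_0=1$ and
\begin{equation}\label{reach}
x_j=x_j(\theta)=\min\big\{x_{j-1}/\theta,\ (\rho\,x_{j-1}/\theta)^{2/\alpha}\big\},\qquad j\ge1 .
\end{equation}
\end{defi}

Since $\rho\ge1\ge\theta$, induction on $j$ gives
\begin{equation}\label{props}
1\le\theta^{-2/\alpha}\le x_1\le x_2\le\cdots,\qquad
\frac{x_{j-1}}{x_j}\min\big\{1,\rho x_j^{1-\alpha/2}\big\}=\theta .
\end{equation}
Moreover, $x_h(\theta)$ is continuous, $x_h(1)=1$, and
\begin{equation}\label{scale}
x_h(a\theta)\le a^{-2/\alpha}x_h(\theta),\qquad 1\le a\le1/\theta .
\end{equation}
Positive constants $c$ and $C$ may change from line to line. Table~\ref{tab} collects the notation.

\begin{table}[t]\footnotesize
\centering
\begin{tabular}{|l|l|}
\hline
{\bf Symbol} & {\bf Meaning}\\ \hline
$\lambda$; $N$ & Device density; mean number of devices\\ \hline
$\alpha$; $\rho$ & Path loss exponent; SNR at distance $\lambda^{-1/2}$\\ \hline
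$M$; $S$; $F$ & Catalog size; cache size in files; bits per file\\ \hline
$p_r$; $P_r$; $\gamma_r$ & Request distribution; cumulative popularity; Zipf exponent\\ \hline
$n$; $h$; $R$ & Channel uses; rounds; file bits per channel use\\ \hline
$x_j(\theta)$ & Reach with $j$ rounds at load $\theta$\\ \hline
$\DSR_h^*$; $R_h^*$ & Maximum DSR; throughput at outage $\epsilon$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\section{What Devices Can Learn in a Single Round}
\label{single}

A device gets information from nearby caches and from distant transmitters. We bound the two contributions separately. Let
\[
G(y)=\sum\nolimits_{k\ge0}\log(1+2^{-k}y).
\]
This function is concave and increasing, with $G(0)=0$. The terms with $2^k\ge y$ sum to at most $3\min\{1,y\}$. Other terms occur only if $y>1$, and there are at most $1+\log y$ of them. Hence
\begin{equation}\label{Gbound}
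G(y)\le5\min\{1,y\}\log^2(2+y).
\end{equation}

\begin{lem}\label{virtual}
{\bf Virtual receiver.} Let Assumption~\ref{fading} hold. Fix $\Phi$, a round, a point $o$ and a radius $r>0$. Put
\begin{equation}\label{Gamma}
\cF=\{v\in\Phi:|v-o|>4r\},\qquad \Gamma=2^{\alpha+1}\rho\sum\nolimits_{v\in\cF}|v-o|^{-\alpha}.
\end{equation}
There is a channel with input $X_\cF=(X_v)_{v\in\cF}$ and output $V$ that has the following properties.
\begin{enumerate}
\item[(a)] Let $u$ be any device with $|u-o|\le r$. From $V$, the signals $(X_v)_{v\notin\cF}$ and independent randomness, one can generate a pair that has the same conditional law as $((g_{uv})_v,Y_u)$ given all transmitted signals.
\item[(b)] If $\E\|X_v\|^2\le n\rho$ for all $v\in\cF$, then $I(X_\cF;V)\le nG(\Gamma)$, whatever the joint law of the inputs.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:virtual}.
\end{proof}

\begin{lem}\label{cache}
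{\bf Nearby caches.} Fix $\Phi$ and sets $\mathcal U\subseteq\cN\subseteq\Phi$. Let $s=|\mathcal U|$, and let $A=\{d_u:u\in\mathcal U\}$ be the set of files requested in $\mathcal U$. Every placement satisfies
\[
\frac1F I(W_A;Z_\cN\mid d,\Omega)+\E\big[s-|A|\big]\le s\,P_r(2S|\cN|).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:cache}.
\end{proof}

{\bf Discussion.} The term $s-|A|$ counts repeated requests, so Lemma~\ref{cache} also accounts for multicast. Lemma~\ref{virtual} rests on the fact that the amplitude $|u-v|^{-\alpha/2}$ is the modulus of a function that is holomorphic in $u$. Circularly symmetric fading absorbs the phase of that function. Each receiver can therefore be regarded as sampling one common holomorphic field, whose Taylor coefficients decay geometrically. This changes the joint law of the receivers, so it cannot be applied directly when they later exchange their observations. The next section deals with that difficulty.

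\section{An Upper Bound on the DSR with Multiple Rounds}
\label{multi}

With $m$ independent virtual receivers we can simulate the joint observations of any $m$ devices in the disc. The same $m$ virtual receivers serve every such group. We apply this observation on $h$ nested scales.

Take lengths $\ell_1,\dots,\ell_h$ such that each ratio $\ell_j/\ell_{j-1}$ is an integer of at least $16$. The \emph{level-$j$ cells} are the squares of a grid of side $\ell_j$, anchored at a corner of the network. For such a cell $Q$ with center $o_Q$, let $\cN(Q)$ be the set of devices within distance $4\ell_j$ of $o_Q$. Let $\Gamma_Q$ be given by (\ref{Gamma}) with $o=o_Q$ and $r=\ell_j$.

The level-$0$ cells are the individual devices, with $\cN(u)=\{u\}$. The \emph{children} of a level-$j$ cell are the level-$(j-1)$ cells that it contains. Put $m_Q=1$ at level $1$. At higher levels, let $m_Q$ be the largest value of $|\cN(Q')|$ over the children $Q'$ of $Q$.

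\begin{lem}\label{elim}
{\bf Round elimination.} Let Assumption~\ref{fading} hold. Fix $\Phi$ and a level-$h$ cell $Q_0$ that contains $s$ devices. Under any scheme with $h$ rounds, the expected number of served devices in $Q_0$ is at most
\[
s\,P_r\big(2S|\cN(Q_0)|\big)+\frac nF\sum_{Q\subseteq Q_0}m_Q\,G(\Gamma_Q)+\frac sF ,
\]
where the sum runs over the cells of levels $1,\dots,h$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:elim}.
\end{proof}

Choosing the cell areas according to (\ref{reach}) balances the $h$ levels and gives the converse.

\begin{theo}\label{UB}
{\bf Upper bound.} Let Assumption~\ref{fading} hold, with $\rho\ge1$ and $N\ge M/S$. There is a constant $C$, depending only on $\alpha$, such that for every request distribution and all $h\ge1$, $R>0$ and $\theta\in(0,1]$,
\begin{equation}\label{ub}
\frac{\DSR^*_h}{\lambda}\le P_r\big(C^hS\,x_h(\theta)\big)+C\,h\,\frac{\theta}{R}\,\log^2\big(2+\rho\,x_1(\theta)^{1-\alpha/2}\big).
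\end{equation}
\end{theo}
\begin{proof}
See Appendix~\ref{app:UB}.
\end{proof}

\begin{cor}\label{depth}
{\bf Cooperation needs depth.} In the setting of Theorem~\ref{UB}, let the requests be uniform and $R\le1$. If $\DSR_h^*\ge\lambda/2$, then
\[
R\le C\,h\,(S/M)^{1/h}\log^2(2+\rho),
\]
where $C$ depends only on $\alpha$.
\end{cor}
\begin{proof}
With the constant of (\ref{ub}), put $\theta=4C(S/M)^{1/h}$. If $\theta>1$, then $R<\theta$ and we are done. Otherwise $x_h\le\theta^{-h}$, so the first term of (\ref{ub}) is at most $4^{-h}$. The second term must then be at least $1/4$.
\end{proof}

The case $S=1$, $M=N$ contains an ad hoc network without caching, in which each file starts at one device and each device wants a uniformly chosen file. Suppose that $\rho$ is at most polynomial in $N$. A per-device rate of $N^{-o(1)}$ then requires $h\to\infty$, and a rate of $(\log N)^{-O(1)}$ requires $h=\Omega(\log N/\log\log N)$. Thus the growing depth of hierarchical cooperation \cite{OLT} is unavoidable in this model.

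\section{A Lower Bound on the DSR and a Flat Caching Strategy}
\label{lower}

The achievability scheme passes through the scales in the opposite direction. A team of about $x_h$ devices stores equal parts of about $Sx_h$ popular files. It sends a requested file to a team of about $x_{h-1}$ devices near the requester. These devices quantize what they hear and send it to a smaller team, and so on until the requester is reached. This follows the recursion of \cite{OL}.

One step is a \emph{team transmission} with parameters $(k,m,\ell,t,\beta)$, where $k\ge m\ge1$. It has $k$ senders and $m$ receivers, and every sender-receiver distance lies in $[\ell/4,\sqrt2\ell]$. The senders are split into $a=\lceil k/\lceil m/2\rceil\rceil$ groups of size at most $\lceil m/2\rceil$. The groups take turns in equal parts of a slot of $t$ channel uses. Each sender uses a fresh random codebook with independent $\CN(0,\beta\ell^\alpha/m)$ entries. Note that $k/m\le a\le4k/m$. The team radiates mean power at most $\beta\ell^\alpha$, and each sender spends mean energy at most $\beta\ell^\alpha t/k$.

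\begin{lem}\label{team}
{\bf One step.} Assume fast Rayleigh fading. For every $b\ge1$ there are $\beta,b'\ge1$, depending only on $b$ and $\alpha$, with the following property. Suppose that each sender holds a string of at most $bmt/k$ bits. Suppose also that all other signals in the slot come from team transmissions with the same parameters, and have total mean power at most $1$ at each receiver at all times. Then each receiver can form a string of at most $b't$ bits such that these $m$ strings, the fading and $\Omega$ determine the $k$ original strings with probability tending to $1$ as $t\to\infty$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:team}.
\end{proof}

\begin{theo}\label{LB}
{\bf Lower bound.} Assume fast Rayleigh fading, $\rho\ge1$ and $R\le1$. For every $h\ge1$ and $\epsilon\in(0,1)$ there are $c,K_0>0$, depending only on $\alpha$, $h$ and $\epsilon$, such that the following holds. If $N\ge K_0M/S$, then for every request distribution and every $\theta\in(0,1]$,
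\begin{equation}\label{lb}
\frac{\DSR_h^*}{\lambda}\ge(1-\epsilon)\min\Big\{P_r\big(Sx_h(\theta)\big),\ c\,\frac\theta R\Big\}.
\end{equation}
The scheme is half-duplex. Its placement is uncoded and gives equal storage to every file that it caches.
\end{theo}
\begin{proof}
See Appendix~\ref{app:LB}.
\end{proof}

\section{The Maximum DSR and Discussion}
\label{main}

If a fraction $q$ of the devices is served, the load is $qR$. A device can then draw on about $Sx_h(qR)$ files, which in turn limits $q$. This leads to the equation
\begin{equation}\label{fixed}
q=P_r\big(S\,x_h(qR)\big).
\end{equation}
For $R\le1$, the right side is continuous and nonincreasing in $q$, with values in $[p_r(1),1]$. So (\ref{fixed}) has a unique solution $q_h\in(0,1]$.

\begin{theo}\label{char}
{\bf Maximum DSR.} Assume fast Rayleigh fading, $\rho\ge1$ and $R\le1$. There are $c,C,K_0>0$, depending only on $\alpha$ and $h$, such that for every request distribution and every $N\ge K_0M/S$,
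\[
c\,\lambda q_h\ \le\ \DSR_h^*\ \le\ C\,\lambda q_h\log^2(2+\rho).
\]
The upper bound holds for all fading laws that satisfy Assumption~\ref{fading}.
\end{theo}
\begin{proof}
Take $\theta=q_hR$ in Theorems~\ref{UB} and \ref{LB}, with $\epsilon=1/2$, and use $P_r(C^hSx_h)\le C^hP_r(Sx_h)=C^hq_h$.
\end{proof}

\begin{cor}\label{zipf}
{\bf Zipf requests.} Assume fast Rayleigh fading and $p_r(i)\propto i^{-\gamma_r}$ with $0\le\gamma_r<1$. Fix $h$ and $\epsilon$, and let $N\ge K_0M/S$ with $K_0=K_0(\alpha,h,\epsilon)$ large enough. Consider either of two regimes:
\begin{enumerate}
\item[(i)] $\rho\ge(M/S)^{\alpha/2-1}$, with $\eta=h$ and $\Lambda=\log^2(2+\rho)$;
\item[(ii)] $\rho\ge1$ fixed, with $\eta=\sum_{j=1}^h(2/\alpha)^j$ and $\Lambda=1$.
\end{enumerate}
Then
\[
c\,(S/M)^{1/\eta}\le R_h^*\le C\Lambda\,(S/M)^{1/\eta}.
\]
For $R\le1$ we also have $c\,\bar q\le\DSR_h^*/\lambda\le C\Lambda\bar q$, where
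\[
\bar q=\min\Big\{1,\ \Big(\frac{S}{MR^{\eta}}\Big)^{\frac{1-\gamma_r}{1+\eta(1-\gamma_r)}}\Big\}.
\]
The constants depend only on $\alpha$, $h$, $\epsilon$ and $\gamma_r$, and in regime (ii) also on $\rho$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:zipf}.
\end{proof}

\begin{table}[t]\footnotesize
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $h=1$ & $h=2$ & $h=3$ & Limit as $h\to\infty$\\ \hline
Regime (i), polynomial $\rho$ & $1$ & $1/2$ & $1/3$ & $0$\\ \hline
Regime (ii), $\alpha=3$ & $3/2$ & $9/10$ & $27/38$ & $1/2$\\ \hline
Regime (ii), $\alpha=4$ & $2$ & $4/3$ & $8/7$ & $1$\\ \hline
\end{tabular}
\caption{The exponent $1/\eta$ of $S/M$ in the optimal throughput.}\label{exps}
\end{table}

{\bf Comparison with earlier laws.} Table~\ref{exps} lists some exponents. In regime (i) with $h=1$, Corollary~\ref{zipf} gives the throughput $S/M$ of \cite{JCM1} and the exponent $(1-\gamma_r)/(2-\gamma_r)$ of \cite{GDM}, now against all codes. Two rounds already give the order $\sqrt{S/M}$ of multihop routing \cite{Jeon}, and no two-round scheme exceeds it by more than the factor $C\Lambda$. In regime (ii), the exponent decreases to $\alpha/2-1$ as $h$ grows. For $\alpha\le3$ this is the exponent found in \cite{LLC} for unrestricted relaying.

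{\bf Transmit diversity.} For $h=1$, the scheme of Theorem~\ref{LB} consists of point-to-point links that treat interference as noise. Under the hypotheses of Theorem~\ref{char}, the synchronized diversity schemes suggested in \cite{MAA} can therefore improve on it by at most $C\log^2(2+\rho)$. The next result shows that the logarithmic factor in Theorem~\ref{char} cannot be replaced by a constant. It also narrows the single-hop gap to one logarithm.

\begin{cor}\label{onehop}
{\bf Single hop at any SNR.} Assume the fading, requests and network size of Corollary~\ref{zipf}, with $h=1$ and any $\rho\ge1$. Put $\rho_1=\rho(S/M)^{\alpha/2-1}$. Then
\[
\min\Big\{1,\ c\,\frac SM\log(1+\rho_1)\Big\}\le R_1^*\le C\,\frac SM\log(1+\rho_1)\log(2+\rho_1),
\]
with constants depending only on $\alpha$, $\epsilon$ and $\gamma_r$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:onehop}.
\end{proof}

\section{Conclusions}

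We bounded the DSR of a Poisson caching network over all schemes that deliver in $h$ rounds without knowledge of the current fading. For fast Rayleigh fading, fixed $h$, $\rho\ge1$, $R\le1$ and a large enough network, equation (\ref{fixed}) gives the maximum DSR for every request distribution within a factor $O(\log^2(2+\rho))$. To this accuracy a flat placement is enough, and for Zipf requests with $\gamma_r<1$ the number of rounds sets the scaling exponent.

The results have several limitations. The logarithmic gap at growing SNR remains open. The constants in the lower bound deteriorate quickly with $h$, and that bound does not charge for distributing the fading coefficients. The converse uses the power-law form of the path loss, and it needs the fading to be redrawn between rounds. It does not cover schedulers that see instantaneous channel gains.

\begin{appendix}

\subsection{Proof of Lemma \ref{virtual}}
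\label{app:virtual}

Translate so that $o=0$. For $|w|<1$, write $(1-w)^{-\alpha/2}=\sum_{k\ge0}c_kw^k$. The coefficients are positive, and taking $w=1/2$ gives $c_k\le2^{\alpha/2+k}$.

Draw one fading vector $g_v$ for each $v\in\cF$, with the law of the round. For each $k\ge0$, draw a vector $\zeta_k$ with independent $\CN(0,2^{-k-1})$ entries. All these vectors are independent of each other and of the input. Define
\[
U_k=c_k\sum_{v\in\cF}|v|^{-\alpha/2}\Big(\frac rv\Big)^k g_v\odot X_v,\qquad V_k=U_k+\zeta_k,
\]
and let $V=((g_v)_{v\in\cF},(V_k)_{k\ge0})$.

(a) Let $|u|\le r$. The following series converge absolutely almost surely, and
\[
\sum_{k\ge0}\Big(\frac ur\Big)^kV_k=\sum_{v\in\cF}|v|^{-\alpha/2}\Big(1-\frac uv\Big)^{-\alpha/2}g_v\odot X_v+\sum_{k\ge0}\Big(\frac ur\Big)^k\zeta_k .
\]
The coefficient of $g_v\odot X_v$ equals $\omega_{uv}|u-v|^{-\alpha/2}$, where $\omega_{uv}$ is deterministic and $|\omega_{uv}|=1$. Put $g_{uv}=\omega_{uv}g_v$. By Assumption~\ref{fading}, the vectors $(g_{uv})_{v\in\cF}$ have the correct joint law. The last sum is white Gaussian noise of variance at most $\sum_k2^{-k-1}=1$. Add independent noise to raise its variance to $1$. Then add the terms of the devices outside $\cF$, with freshly drawn fading. The result has the required conditional law.

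(b) The vectors $g_v$ have mean zero and are independent of each other and of the input. So the cross terms vanish even for correlated inputs, and
\[
\E\|U_k\|^2=c_k^2\sum_{v\in\cF}|v|^{-\alpha}\Big|\frac rv\Big|^{2k}\E\|X_v\|^2\le\frac{n\Gamma}{2\cdot4^{k}} .
\]
Let $n_l\le n$ be the length of the round. The noises are independent, so the Gaussian capacity formula gives
\[
I(X_\cF;V)\le I\big(X_\cF,(g_v);(V_k)_k\big)\le\sum_kI(U_k;V_k)\le\sum_kn_l\log\Big(1+\frac n{n_l}2^{-k}\Gamma\Big).
\]
The infinite sequence $(V_k)$ is handled by taking the limit over its initial segments. Since $t\log(1+a/t)$ increases with $t$, the right side is at most $nG(\Gamma)$. \hfill$\square$

\subsection{Proof of Lemma \ref{cache}}
\label{app:cache}

Let $a_i=I(W_i;Z_\cN\mid W_1,\dots,W_{i-1},\Omega)/F$. Then $0\le a_i\le1$ and $\sum_ia_i\le S|\cN|$. The files are independent, so every fixed set $B$ of indices satisfies
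\[
I(W_B;Z_\cN\mid\Omega)=\sum_{i\in B}I\big(W_i;Z_\cN,W_{B\cap\{1,\dots,i-1\}}\mid\Omega\big)\le F\sum_{i\in B}a_i .
\]
Let $D_i$ be the number of devices in $\mathcal U$ that request file $i$. The requests are independent of the files, the caches and $\Omega$. Hence the left side of the lemma is at most
\[
\sum_i\Big(a_i\,\mathbb P(D_i\ge1)+\E(D_i-1)^+\Big).
\]
The $i$th term is at most $\E D_i=sp_r(i)$. Since $(D_i-1)^+\le\binom{D_i}2$, it is also at most $sp_r(i)(a_i+sp_r(i)/2)$. The sum is therefore at most $s\sum_ip_r(i)w_i$, where $w_i=\min\{1,a_i+sp_r(i)/2\}$. We have $\sum_iw_i\le S|\cN|+s/2\le2S|\cN|$, and (\ref{Pr}) completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{elim}}
\label{app:elim}

Order the devices of $Q_0$. Call one of them a \emph{leader} if no earlier device of $Q_0$ has the same request. For a cell $Q\subseteq Q_0$ of level $j\ge0$, let $A(Q)$ be the set of files requested by leaders in $Q$. This set is a function of $d$. For $j\ge1$, it is the disjoint union of the sets $A(Q')$ of the children.

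Let $O(Q)$ consist of the caches of the devices in $\cN(Q)$, their outputs in rounds $1,\dots,h-j$, and all fading coefficients of these rounds. Put
\[
J(Q)=I\big(W_{A(Q)};O(Q)\mid d,\Omega\big).
\]

\emph{The bottom level.} The estimate of device $u$ is a function of $(O(u),d,\Omega)$. Fano's inequality, applied for each $d$ under which $u$ is a leader, gives $\mathbb P(u\text{ is a served leader})\le(J(u)+1)/F$. There are $s-|A(Q_0)|$ non-leaders. So the expected number of served devices in $Q_0$ is at most
\begin{equation}\label{fano}
\frac1F\sum_{u\in\Phi\cap Q_0}J(u)+\E\big[s-|A(Q_0)|\big]+\frac sF .
\end{equation}

\emph{Removing one round.} We claim that every cell $Q$ of level $j\ge1$ satisfies
\begin{equation}\label{step}
\sum_{Q'\text{ child of }Q}J(Q')\le J(Q)+n\,m_QG(\Gamma_Q).
\end{equation}
Let $l=h-j+1$ and $\cF=\Phi\setminus\cN(Q)$. Run the scheme on the true channel for $l-1$ rounds. This determines all signals $X^{(l)}_v$. Feed $X^{(l)}_\cF$ into $m_Q$ independent copies of the channel of Lemma~\ref{virtual}, with $o=o_Q$ and $r=\ell_j$. Call the collection of outputs $\mathbf V$.

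Fix a child $Q'$. Every device of $\cN(Q')$ lies within distance $\ell_j$ of $o_Q$. This is clear for $j=1$, and for $j\ge2$ it follows from $\ell_j/\sqrt2+4\ell_{j-1}\le\ell_j$. In particular $\cN(Q')\subseteq\cN(Q)$. So $O(Q)$ contains all of $O(Q')$ except the part that concerns round $l$.

We simulate the missing part. The round-$l$ signals of $\cN(Q)$ are functions of $(O(Q),d,\Omega)$. Assign a different virtual receiver to each device of $\cN(Q')$, and apply Lemma~\ref{virtual}(a) with independent randomness for each device. Draw the round-$l$ fading into all other devices afresh.

Condition on the files, $d$, $\Omega$ and the first $l-1$ rounds. In both the true and the simulated round, the fading-output pairs of the devices in $\cN(Q')$ are then independent, and they have the same laws in the two cases. The remaining fading is independent of them in both cases. Hence the simulated $O(Q')$ has the same joint law with the files, $d$ and $\Omega$ as the true one. By data processing,
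\[
J(Q')\le I\big(W_{A(Q')};O(Q),\mathbf V\mid d,\Omega\big).
\]
This holds for every child with the same $\mathbf V$. The joint law of the simulations for different children is never used.

Given $(d,\Omega)$, the collections $W_{A(Q')}$ of different children are independent. Therefore
\[
\sum_{Q'}J(Q')\le I\big(W_{A(Q)};O(Q),\mathbf V\mid d,\Omega\big)=J(Q)+I\big(W_{A(Q)};\mathbf V\mid O(Q),d,\Omega\big).
\]
The output $\mathbf V$ depends on the files, $O(Q)$, $d$ and $\Omega$ only through $X^{(l)}_\cF$. So the last term is at most $I(X^{(l)}_\cF;\mathbf V)$. The copies are conditionally independent given their input, so Lemma~\ref{virtual}(b) bounds this by $n\,m_QG(\Gamma_Q)$. This proves (\ref{step}).

\emph{The top level.} Summing (\ref{step}) over all cells gives $\sum_uJ(u)\le J(Q_0)+n\sum_Qm_QG(\Gamma_Q)$. The observation $O(Q_0)$ consists only of the caches of $\cN(Q_0)$. Substitute into (\ref{fano}) and apply Lemma~\ref{cache} with $\mathcal U=\Phi\cap Q_0$. \hfill$\square$

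\subsection{Proof of Theorem \ref{UB}}
\label{app:UB}

In this proof constants depend only on $\alpha$. For $0\le j\le h$, put $\ell_j=16^j\,2^{\lceil(\log x_j)/2\rceil}$ and $y_j=\ell_j^2$. Each ratio $\ell_j/\ell_{j-1}$ is a power of two and is at least $16$. Also $y_0=1$ and
\begin{equation}\label{yj}
256^jx_j\le y_j\le4\cdot256^jx_j,\qquad y_{j-1}/y_j\le x_{j-1}/x_j .
\end{equation}
If $y_h>N$, then $1024^hSx_h\ge M$, the first term of (\ref{ub}) equals $1$, and there is nothing to prove. Otherwise the network is covered by at most $4N/y_h$ cells of level $h$. These contain at most $4N/y_j$ cells of level $j$. We sum the bound of Lemma~\ref{elim} over the covering cells and average over $\Phi$.

The last terms contribute $N/F$, which vanishes as $n\to\infty$. By the Slivnyak--Mecke formula \cite{BB} and the concavity of $P_r$, the first terms contribute at most
\[
N\,P_r\big(2S(1+16\pi y_h)\big)\le N\,P_r(C^hSx_h).
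\]

Now consider a level-$j$ cell $Q$. The number $m_Q$ depends on the devices within distance $\ell_j$ of $o_Q$, and $\Gamma_Q$ depends on those beyond distance $4\ell_j$. So they are independent. Campbell's formula gives
\[
\E\Gamma_Q\le2^{\alpha+1}\rho\,\frac{2\pi}{\alpha-2}(4\ell_j)^{2-\alpha}\le C\rho\,x_j^{1-\alpha/2}.
\]
By the concavity of $G$, the bound (\ref{Gbound}) and $x_j\ge x_1$,
\[
\E G(\Gamma_Q)\le C\min\big\{1,\rho x_j^{1-\alpha/2}\big\}\log^2\big(2+\rho x_1^{1-\alpha/2}\big).
\]

Next we show that $\E m_Q\le Cy_{j-1}$. This is trivial for $j=1$. For $j\ge2$, the number $m_Q$ is the maximum of $y_j/y_{j-1}$ Poisson variables with means at most $16\pi y_{j-1}$. Jensen's inequality gives
\[
\E m_Q\le\ln\sum_{Q'}\E e^{|\cN(Q')|}\le\ln\frac{y_j}{y_{j-1}}+16\pi(e-1)y_{j-1}.
\]
By (\ref{props}) and (\ref{yj}), $y_j/y_{j-1}\le1024/\theta\le1024\,x_1^{\alpha/2}\le1024\,y_{j-1}^{\alpha/2}$. The claim follows.

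Since $n/F\le1/R$, level $j$ contributes at most
\[
\frac{CN}{R}\,\frac{x_{j-1}}{x_j}\min\big\{1,\rho x_j^{1-\alpha/2}\big\}\log^2\big(2+\rho x_1^{1-\alpha/2}\big)
=\frac{CN\theta}{R}\log^2\big(2+\rho x_1^{1-\alpha/2}\big),
\]
where we used (\ref{props}). Summing over $j$ and dividing by $N$ proves (\ref{ub}). \hfill$\square$

\subsection{Proof of Lemma \ref{team}}
\label{app:team}

Take $\beta=12\cdot2^{\alpha/2+4b}$.

\emph{Quantization.} Each receiver adds to each sample an independent dither, uniform on the centered unit square and taken from $\Omega$. It rounds the sum to the nearest Gaussian integer. Subtracting the dither from this integer gives the sample plus an error. The errors are independent, uniform on the unit square, and independent of all channel variables \cite{ZF}. Their variance is $1/6$.

The mean received power is at most $4^\alpha\beta+2$. So the integers have second moment at most some $C=C(b,\alpha)$. They are i.i.d.\ within each part of the slot. By the law of large numbers, with probability tending to $1$ their sequence is a point of $\mathbb Z^{2t}$ with squared norm at most $2Ct$. The number of such points is at most $e^{2Ct}(\sum_{z\in\mathbb Z}e^{-z^2})^{2t}\le2^{b't}$ for a suitable $b'=b'(b,\alpha)$. The receiver's string is the index of this point, or an arbitrary string if the norm is too large.

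\emph{Decoding.} Fix a sender and its part of the slot. At each time, the $m$ dequantized samples form the vector $\sum_v\mathbf g_vX_v+\mathbf e$. The sum runs over the sender's group. The vector $\mathbf g_v$ has independent centered complex Gaussian entries with variances at least $(2\ell^2)^{-\alpha/2}$. The vector $\mathbf e$ collects noise, interference and quantization error. It is independent of the group's symbols and fading. Its entries are centered and uncorrelated, with variance at most $3$.

Let $\mathbf g$ be the vector of the chosen sender. Let $\Pi$ project onto the orthogonal complement of the other vectors of the group. Its rank $D$ is at least $m/2$. Taking the inner product with $\Pi\mathbf g/\|\Pi\mathbf g\|$ removes the other senders of the group. This leaves a memoryless scalar channel with known gain $\|\Pi\mathbf g\|$ and noise of conditional variance at most $3$.

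Given $\Pi$, the variable $(2\ell^2)^{\alpha/2}\|\Pi\mathbf g\|^2$ stochastically dominates a sum $\Sigma$ of $D$ independent unit exponentials. A unit exponential has mean natural logarithm $-0.577\ldots>-\ln2$. The arithmetic-geometric mean inequality thus gives $\E\ln\Sigma\ge\ln(D/2)\ge\ln(m/4)$.

For Gaussian inputs, Gaussian noise is the worst additive noise of a given variance \cite{EK}. Since $z\mapsto\log(1+e^z)$ is convex, the mutual information of the scalar channel is at least
\[
\E\log\Big(1+\frac{\beta\,2^{-\alpha/2}}{3m}\Sigma\Big)\ge\log\Big(1+\frac{\beta\,2^{-\alpha/2}}{12}\Big)>4b .
\]
The sender has at least $\lfloor tm/(4k)\rfloor$ channel uses for at most $bmt/k$ bits. By the random coding theorem, its string is decoded with probability tending to $1$. The codebooks are independent of the strings, so this holds for any joint law of the strings. A union bound over the senders and receivers finishes the proof. \hfill$\square$

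\subsection{Proof of Theorem \ref{LB}}
\label{app:LB}

We may assume that $Sx_h\le M$. Otherwise we increase $\theta$ until $Sx_h=M$, which does not decrease the right side of (\ref{lb}). Put $k_j=\lceil x_j\rceil$ and $q=\min\{P_r(Sx_h),c\theta/R\}$, where $c$ is chosen at the end. Constants $C$ depend only on $\alpha$, $h$ and $\epsilon$, and not on $c$.

\emph{Cells and teams.} Let $K=18h/\epsilon$ and $K_0=4^hK$. In this proof, the level-$j$ cells are the dyadic subsquares of the network whose area $y_j=\ell_j^2$ lies in $[4^jKx_j,4^{j+1}Kx_j)$. They exist because $N\ge4^hKx_h$. The areas increase strictly with $j$, so each cell below level $h$ lies in the left or right half of its parent.

Call a level-$j$ cell \emph{regular} if it has at most $2y_j$ devices, and each of its two outer vertical strips of width $\ell_j/4$ has at least $k_j$ devices. In a regular cell, select a \emph{team} of $k_j$ devices in each of these strips. Call a device \emph{eligible} if all $h$ cells containing it are regular. By Slivnyak's theorem and Chebyshev's inequality, the level-$j$ cell of a typical device is irregular with probability at most $9/K$. So the expected number of eligible devices is at least $(1-\epsilon/2)N$.

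For an eligible device $u$, let $\cT_j(u)$ be the team of its level-$j$ cell on the side opposite to $u$. Put $\cT_0(u)=\{u\}$. All distances between $\cT_j(u)$ and $\cT_{j-1}(u)$ lie in $[\ell_j/4,\sqrt2\ell_j]$.

\emph{Placement and admission.} In each level-$h$ team, deal the bits of the $\min\{M,Sk_h\}$ most popular files cyclically to the $k_h$ members. Each member stores at most $SF$ bits, and at most $\lceil F/k_h\rceil$ bits of any one file. An eligible device that requests one of these files is \emph{admitted} with probability $q/P_r(Sk_h)$. Given $\Phi$, eligible devices are thus admitted independently with probability $q$.

\emph{Slots.} The rounds have equal lengths up to rounding, and round $h-j+1$ is used for level $j$. It is divided into $L_j=\lceil k_{j-1}/R\rceil$ slots of length $t_j=\lfloor n/(hL_j)\rfloor$. Since $R\le1$,
\begin{equation}\label{tj}
\frac{nR}{2hk_{j-1}}-1\le t_j\le\frac{nR}{hk_{j-1}} .
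\end{equation}
Put $b_h=3h$. For $j=h,\dots,1$, let $\beta_j,b_j'$ be the constants of Lemma~\ref{team} for $b=b_j$, and put $b_{j-1}=3b'_j$. Since $\alpha>2$, we can choose an integer $\kappa\ge1$ with
\begin{equation}\label{kappa}
\max_j\beta_j\sum_{i>\kappa}8i(i-1)^{-\alpha}\le1 .
\end{equation}

Each admitted device picks a uniform slot in each round, independently. It is \emph{dropped} if, at some level $j$, the same slot is picked by another admitted device in the block of $(2\kappa+1)^2$ level-$j$ cells centered on its own. These choices are made from $\Omega$ before delivery starts. For each remaining device $u$, in its level-$j$ slot, $\cT_j(u)$ makes a team transmission to $\cT_{j-1}(u)$ with parameters $(k_j,k_{j-1},\ell_j,t_j,\beta_j)$. At level $h$ the strings are the stored parts of $W_{d_u}$. At lower levels they are the strings formed for $u$ in the preceding round.

\emph{Correctness.} Transmissions in the same slot take place in different cells, so no device sends and receives at once. There are at most $8i$ cells at grid distance $i$ from a given cell, and they are at Euclidean distance at least $(i-1)\ell_j$ from it. By (\ref{kappa}), the mean interference power is at most $1$.

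By (\ref{tj}), for large $n$ we have $\lceil F/k_h\rceil\le b_hk_{h-1}t_h/k_h$, and $b'_jt_j\le b_{j-1}k_{j-2}t_{j-1}/k_{j-1}$ for $j\ge2$. So Lemma~\ref{team} applies at every level. Device $u$ recovers the strings of $\cT_1(u)$, then those of $\cT_2(u)$, and so on up to its file, with probability tending to $1$.

\emph{Collisions and power.} Condition on $\Phi$. A level-$j$ cell contains at most $2y_j$ eligible devices. Using $x_j\le x_{j-1}/\theta$, we see that an admitted device is dropped with probability at most
\[
\sum_{j=1}^h(2\kappa+1)^2\,\frac{2y_jq}{L_j}\le C\sum_{j=1}^h\frac{x_j}{x_{j-1}}\,qR\le Cc .
\]
A device belongs to at most one team at each level. Using $x_j^{\alpha/2}\le\rho x_{j-1}/\theta$, we see that its mean energy is at most
\[
\sum_{j=1}^h2y_jq\,\frac{\beta_jy_j^{\alpha/2}t_j}{k_j}\le Cn\sum_{j=1}^h\frac{x_j^{\alpha/2}}{x_{j-1}}\,qR\le Cc\,n\rho .
\]
Choose $c\le1$ so that $Cc\le\epsilon/2$ in both bounds. The power constraint then holds. By Fatou's lemma, the limiting expected number of served devices is at least $(1-\epsilon/2)^2qN\ge(1-\epsilon)qN$. \hfill$\square$

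\subsection{Proof of Corollary \ref{zipf}}
\label{app:zipf}

Comparing sums with integrals gives $P_r(y)\le C(y/M)^{1-\gamma_r}$ for all $y\ge0$, and $P_r(y)\ge c(y/M)^{1-\gamma_r}$ for $1\le y\le M$. By (\ref{scale}), there is a unique $\theta_h\in(0,1]$ with $x_h(\theta_h)=M/S$.

Theorem~\ref{LB} with $\theta=\theta_h$ gives $R^*_h\ge c\theta_h$. For the other direction, (\ref{scale}) shows that there is a constant $a\ge1$ for which the first term of (\ref{ub}) at $\theta=a\theta_h$ is at most $(1-\epsilon)/2$, provided that $a\theta_h\le1$. In that case Theorem~\ref{UB} gives
\begin{equation}\label{Rub}
R_h^*\le C\theta_h\log^2\big(2+\rho\,x_1(a\theta_h)^{1-\alpha/2}\big)\le C\theta_h\log^2(2+\rho).
\end{equation}
If $a\theta_h>1$, then $R_h^*\le1<a\theta_h$ directly.

In regime (i), let $\theta\ge(S/M)^{1/h}$. By induction, the first entry attains the minimum in (\ref{reach}) for all $j\le h$, because $\theta^{-j(\alpha/2-1)}\le\rho$. Hence $x_h(\theta)=\theta^{-h}$. In regime (ii), induction gives $\theta^{-\eta}\le x_h(\theta)\le(\rho/\theta)^\eta$ for all $\theta\in(0,1]$.

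In both regimes, $\theta_h$ is therefore of order $(S/M)^{1/\eta}$. Moreover, (\ref{fixed}) shows that $q_h$ is of order $\min\{1,S/(M(q_hR)^\eta)\}^{1-\gamma_r}$. Solving this relation shows that $q_h$ is of order $\bar q$, and Theorem~\ref{char} completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{onehop}}
\label{app:onehop}

The derivation of (\ref{Rub}) is valid for every $\rho\ge1$. For $h=1$ we have $\theta_1=(S/M)\min\{1,\rho_1\}$ and $x_1(a\theta_1)\ge M/(aS)$. Since $\min\{1,y\}\log(2+y)\le C\log(1+y)$, the upper bound follows.

For the lower bound we combine a product placement, as in \cite{WCJ}, with cancellation of cached interference, as in \cite{NMA}. Divide the network into dyadic cells of area $y\in[KM/S,4KM/S)$, where $K\ge4$. Keep the cells $Q$ whose number of devices $s_Q$ lies in $[y/2,2y]$. If $K$ is large enough in terms of $\epsilon$, Chebyshev's inequality shows that they contain at least $(1-\epsilon)N$ devices on average.

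Label the devices of a kept cell by $\mathbb Z_{s_Q}$, and let $\mathcal I=\prod_Q\mathbb Z_{s_Q}$. Split every file into $|\mathcal I|$ pieces, equal up to rounding and indexed by $\mathbf i\in\mathcal I$. Device $i$ of cell $Q$ stores all pieces with $i_Q=i$. Up to rounding this takes $MF/s_Q\le SF/2$ bits. For each $\Phi$ it therefore fits once $n$ is large. For smaller $n$ the devices store nothing and stay silent.

Put $L=\lfloor2y\rfloor$ and use equal slots indexed by $(\mathbf i,\Delta)\in\mathcal I\times\{1,\dots,L\}$. In such a slot, in every kept cell with $s_Q>\Delta$, device $i_Q+\Delta$ transmits to device $i_Q$ with a Gaussian codebook. It sends the piece of the requested file whose index is $\mathbf i$ with coordinate $Q$ changed to $i_Q+\Delta$. The sender stores this piece. So does the active receiver of every other cell, which can therefore subtract the signal. Each link is thus free of interference, and over all slots each device is sent every piece that it lacks.

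A device transmits in at most a fraction $1/L$ of the slots, so it may use power $\rho L$. By the exponential estimate in Appendix~\ref{app:team}, each link has ergodic capacity at least
\[
\log\big(1+\tfrac12\rho L(2y)^{-\alpha/2}\big)\ge c\log(1+\rho_1).
\]
The rate that it needs tends to $LR\le8KMR/S$. Hence all devices in kept cells are served with probability tending to $1$ if $R\le c(S/M)\log(1+\rho_1)$ for a small enough $c$. Fatou's lemma completes the proof. \hfill$\square$

\end{appendix}

\end{document}
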